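\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Prony's method and the multivariate Ingham inequality via Parseval's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $q$-separated sum of Dirac measures on the $d$-dimensional torus is identified by Prony's method from its moments of order $n$ once $(n-1)q>3+2\log d$.
Kunis, M\"oller, Peter, and von der Ohe derived this from an Ingham inequality for frequencies in an $\ell^p$-ball.
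We give a short proof of both results with no loss in the constants.
The inequality follows from Parseval's identity and Markov's inequality, without a sign-changing test function, Poisson summation, or special functions.
Identifiability is read off from explicit equations for the parameters.
The proof also shows that logarithmic separation makes a weighted Vandermonde matrix well conditioned.
For the logarithmic threshold itself we add a second, independent argument which needs no Fourier analysis.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Prony's method recovers the support of a Dirac ensemble as the common zero set of polynomials computed from finitely many moments; see \cite{KuPeRoOh16,KuMoOh19,Sa17} for multivariate versions.
It succeeds if an associated Vandermonde matrix has full rank, and for separated parameters this is the content of inequalities of Ingham type \cite{In36,KoLo05,PoTa13}.

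Let $n$ be the order of the moments, $q$ the separation in the maximum norm, and $d$ the dimension.
Kunis, M\"oller, Peter, and von der Ohe \cite{KMPO} proved an Ingham inequality on the $\ell^p$-ball of radius $n$ for every even $p$ with $nq>\frac{2p+3}{\e\pi}\sqrt[p]{d}$, and deduced that $(n-1)q>3+2\log d$ suffices for Prony's method.
They apply a differential operator to a tensor product of autoconvolutions, estimate the decay of the Fourier transform, and use Poisson summation.
The threshold is computed with Legendre polynomials, a beta integral, the duplication formula, and Stirling's formula.
A rank stabilization lemma completes the proof.
The quantitative version in \cite{KuNaSt22} relies on the same test function, and we know of no simpler proof in the literature.

This note gives a self-contained proof that avoids these steps.
In Section~\ref{sec:ingham} we place disjoint bumps at the parameters and apply Parseval's identity to their sum and to its derivatives.
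The bump is the one chosen in \cite{KMPO}, and its constant is found by integration by parts.
In Section~\ref{sec:prony} we write down $dM+1$ polynomials whose common zeros are exactly the $M$ parameters.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}

The Ingham inequality \cite[Thm.~2.4]{KMPO} is contained in Theorem~\ref{thm:ingham}, which rests only on Lemma~\ref{lem:phi}.
Corollary~\ref{cor:rank}, Theorem~\ref{thm:ker}, and Corollary~\ref{cor:prony} contain \cite[Cor.~2.5, Thm.~2.8, Cor.~2.10]{KMPO}, respectively.
The remarks are not used in these proofs.

\subsection{Preliminaries}\label{sec:prelim}

Fix $d,M\in\N$, $0<q\le1$, and parameters $t_1,\dots,t_M\in[0,1)^d$ such that
\begin{equation}\label{eq:sep}
 \|t_j-t_\ell+m\|_\infty\ge q\qquad\text{for all } m\in\Z^d,\ j\ne\ell.
\end{equation}
Assuming $q\le 1$ costs nothing.
Indeed, $q>\frac12$ forces $M=1$, and then Ingham's inequality holds with constant $1$ because of the frequency $k=0$.
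For coefficients $\hat f_j\in\C$, the moments of $\sum_j\hat f_j\delta_{t_j}$ are
\[
 f(k):=\sum_{j=1}^M\hat f_j\,\e^{-2\pi\ii kt_j}=\sum_{j=1}^M\hat f_jz_j^k,\quad k\in\Z^d,
 \qquad z_j:=(\e^{-2\pi\ii t_{j,1}},\dots,\e^{-2\pi\ii t_{j,d}}).
\]
We write $\hat h(k):=\int_{\R^d}h(x)\e^{-2\pi\ii kx}\,\dd x$ for the Fourier transform.

For an integer $n\ge0$, let $\Pi_n$ be the span of the monomials $z^k$, $k\in I_n:=\{0,\dots,n\}^d$.
We identify polynomials with their coefficient vectors, so that the Vandermonde matrix
\[
 A_n:=\big(z_j^k\big)_{j=1,\dots,M;\ k\in I_n}
\]
maps a polynomial to its values at $z_1,\dots,z_M$.
The moment matrix, with row index $k$ and column index $\ell$, is
\begin{equation}\label{eq:T}
 T_n:=\big(f(\ell-k)\big)_{k,\ell\in I_n}=A_n^*DA_n,\qquad D:=\diag(\hat f_j).
\end{equation}
Finally, $V(S)\subset\C^d$ denotes the set of common zeros of $S\subset\Pi_n$.

\subsection{Ingham's inequality}\label{sec:ingham}

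Since \cite{In36}, lower bounds have usually been obtained from a compactly supported function that is positive at the origin and has a non-positive Fourier transform outside the frequency set; see \cite{KoLo05,PoTa13,KMPO,KuNaSt22,Li24}.
We show instead that a mollified Dirac ensemble has a fixed share of its energy at low frequencies.
The ingredients have precedents.
Disjoint bumps and Parseval's identity give the upper bound in the large sieve \cite{DaHa66}.
The Rayleigh quotient of a code convolved with a bump is used in \cite{FrTi05,NaSa09}, and concentration of a function and its Fourier transform is linked to Ingham's problem in \cite[Sect.~5]{OlUl12}.

\begin{lemma}\label{lem:phi}
Let $r\in\N$ and $p:=2r$.
Set $\varphi(x):=(1-x^2)^r$ for $|x|\le1$ and $\varphi(x):=0$ otherwise.
With integrals taken over $(-1,1)$, we have
\begin{equation}\label{eq:Cp}
 C_p:=\frac1\pi\left(\frac{\int(\varphi^{(r)})^2}{\int\varphi^2}\right)^{1/p}
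 \le\frac{p+2}{2\pi}<\frac{2p+3}{\e\pi}.
\end{equation}
\end{lemma}

\begin{proof}
On $[-1,1]$, the polynomial $\varphi$ has $r$-fold zeros at $\pm1$ and satisfies $\varphi^{(p)}=(-1)^rp!$.
Also $\varphi(\sqrt2x)\le\varphi(x)^2$, because $1-2x^2\le(1-x^2)^2$.
Integrating by parts $r$ times, we get
\[
 \int(\varphi^{(r)})^2=(-1)^r\int\varphi\,\varphi^{(p)}=p!\int\varphi\le\sqrt2\,p!\int\varphi^2.
\]
Hence $\pi C_p$ is at most the geometric mean of the $p$ numbers $\sqrt2,2,\dots,p$.
Their arithmetic mean is at most $\frac p2+1<\frac{2p+3}{3}<\frac{2p+3}{\e}$.
\end{proof}

\begin{remark}\label{rem:windows}
The number $C_p$ is the one expressed by Gamma functions in \cite[Eq.~(2.1)]{KMPO}.
The proof of \eqref{eq:weighted} below works for any real $\varphi\ne0$ that is smooth on $[-1,1]$ with $r$-fold zeros at $\pm1$, if $C_p$ is defined by the quotient in \eqref{eq:Cp}.
It therefore also covers the refinements in \cite[Rem.~2.2, 2.3]{KMPO}.
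The choice $\varphi(x)=\cos\frac{\pi x}2$ gives $C_2=\frac12$.
The choice $\varphi(x)=\cosh\sigma\cos\sigma x-\cos\sigma\cosh\sigma x$, where $\sigma\approx2.365$ solves $\tan\sigma+\tanh\sigma=0$, satisfies $\varphi^{(4)}=\sigma^4\varphi$ and gives $C_4=\sigma/\pi$.
\end{remark}

\begin{thm}\label{thm:ingham}
Let $n>0$, let $p=2r\in\N$ be even, and put $\theta:=d\,\big(\frac{C_p}{nq}\big)^p$.
There are weights $0\le w_k\le q^d$, $k\in\Z^d$, depending only on $d,p,q$, such that \eqref{eq:sep} implies
\begin{equation}\label{eq:weighted}
 (1-\theta)\sum_{j=1}^M|\hat f_j|^2
 \le\sum_{\substack{k\in\Z^d\\\|k\|_p\le n}}w_k|f(k)|^2
 \le\sum_{j=1}^M|\hat f_j|^2
\end{equation}
for all $\hat f_j\in\C$.
If $nq>C_p\sqrt[p]d$, and in particular if $nq>\frac{2p+3}{\e\pi}\sqrt[p]d$, then
\begin{equation}\label{eq:ingham}
 \sum_{\substack{k\in\Z^d\\\|k\|_p\le n}}\bigg|\sum_{j=1}^M\hat f_j\,\e^{2\pi\ii kt_j}\bigg|^2
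 \ge c\sum_{j=1}^M|\hat f_j|^2,\qquad c:=\frac{1-\theta}{q^d}>0.
\end{equation}
\end{thm}

\begin{proof}
Normalize $\sum_j|\hat f_j|^2=1$ and let $h\in L^2(\R^d)$ vanish outside $Q:=(-\frac q2,\frac q2)^d$.
The periodic function $\sum_j\sum_{m\in\Z^d}\hat f_j\,h(\cdot-t_j-m)$ has Fourier coefficients $\hat h(k)f(k)$.
Its summands live on the cubes $t_j+m+Q$, which are disjoint by \eqref{eq:sep} and $q\le1$.
Parseval's identity thus reads
\[
 \sum_{k\in\Z^d}|\hat h(k)|^2|f(k)|^2=\|h\|_2^2.
\]
We apply it to $g(x):=\prod_{s=1}^d\varphi(2x_s/q)$ and to $g_s:=\partial_s^rg$, taken in $Q$ and extended by zero.
Integration by parts in $x_s$ produces no boundary terms and gives $\hat g_s(k)=(2\pi\ii k_s)^r\hat g(k)$.
The definition of $C_p$ gives $\|g_s\|_2^2=(2\pi C_p/q)^p\|g\|_2^2$.
With $w_k:=|\hat g(k)|^2/\|g\|_2^2$, we obtain
\[
 \sum_{k\in\Z^d}w_k|f(k)|^2=1,\qquad
 \sum_{k\in\Z^d}k_s^p\,w_k|f(k)|^2=\Big(\frac{C_p}q\Big)^p,\quad s=1,\dots,d.
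\]
Now \eqref{eq:weighted} follows from Markov's inequality,
\[
 \sum_{\|k\|_p>n}w_k|f(k)|^2\le\sum_{k\in\Z^d}\frac{k_1^p+\dots+k_d^p}{n^p}\,w_k|f(k)|^2=\theta.
\]
The Cauchy--Schwarz inequality on $Q$ shows $w_k\le q^d$.
This yields \eqref{eq:ingham} after replacing $k$ by $-k$, and Lemma~\ref{lem:phi} compares the two conditions on $nq$.
\end{proof}

\begin{corollary}\label{cor:rank}
Let $n\in\N$ and $c_d:=2\inf_{p\in2\N}C_p\sqrt[p]d$.
If $nq>c_d$ or $nq>3+2\log d$, then $\rank A_n=M$.
In the second case, $A_nWA_n^*$ has condition number at most $2$ for a diagonal matrix $W\ge0$ that depends only on $d,n,q$.
\end{corollary}

\begin{proof}
Let $b:=(\lfloor\frac n2\rfloor,\dots,\lfloor\frac n2\rfloor)$.
For $k\in\Z^d$ with $\|k\|_p\le\frac n2$ we have $k+b\in I_n$.
Let $W$ have the diagonal entries $w_k$ at these positions $k+b$, and zeros elsewhere.
Given $u\in\C^M$, the coefficients $\hat f_j:=\overline{u_j}z_j^b$ satisfy $|f(k)|=|(A_n^*u)_{k+b}|$.
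By \eqref{eq:weighted} with radius $\frac n2$, the spectrum of $A_nWA_n^*$ therefore lies in $[1-\theta,1]$, where $\theta=d\,\big(\frac{2C_p}{nq}\big)^p$.

If $nq>c_d$, then $\theta<1$ for some $p$.
If $nq>3+2\log d$, take $r:=\lfloor\log d\rfloor+1$ and $p:=2r$.
Then $d<\e^r$ and $nq>p+1$, so Lemma~\ref{lem:phi} gives
\[
 \theta\le\e^r\Big(\frac{p+2}{\pi(p+1)}\Big)^{2r}\le\Big(\frac{16\,\e}{9\pi^2}\Big)^r<\frac12.\qedhere
\]
\end{proof}

\begin{remark}
The test function of \cite{KMPO} is $(2\pi n)^p$ times the autocorrelation of $g$, minus the autocorrelations of $g_1,\dots,g_d$.
This explains why the same $C_p$ occurs.
Working with $g$ and $g_s$ themselves requires only square integrability.
It also keeps the weights non-negative, which is what gives the condition number bound.
A weighted bound of this kind is proved in \cite[Cor.~4.7]{KuPo07} for $nq$ growing linearly in $d$.
\end{remark}

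\begin{remark}[The logarithmic threshold without Fourier analysis]\label{rem:second}
Here is an independent proof that $a:=nq>3+2\log d$ implies $\rank A_n=M$.
It does not give the full Theorem~\ref{thm:ingham}.
Kunis and Potts \cite{KuPo07} combined localized tensor product kernels with diagonal dominance and, summing over shells, arrived at $(n+1)q>2d$.
We follow their approach but sum over a centered grid of cubes, so that the sum factorizes.

We may assume $M\ge2$, hence $q\le\frac12$.
Choose an integer $r\ge2$ with $|a-2r|\le1$, put $N:=\lfloor n/r\rfloor+1>n/r$, and let
\[
 K(x):=\bigg(\frac1N\sum_{k=0}^{N-1}\e^{-2\pi\ii kx}\bigg)^r,\qquad
 G_{\ell j}:=\prod_{s=1}^dK(t_{\ell,s}-t_{j,s}).
\]
Since $r(N-1)\le n$, every column of $G\in\C^{M\times M}$ lies in the range of $A_n$.
It suffices to show that $G$ is invertible.

Cut $[-\frac12,\frac12)$ into its intersections $J_m$ with $[(m-\frac12)q,(m+\frac12)q)$, $m\in\Z$, and omit the empty ones.
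By concavity of the sine, $|\sin\pi x|\ge\sin\frac{\pi q}2\ge\sqrt2q$ on $J_{\pm1}$, and $|\sin\pi x|\ge2|x|\ge(2m-1)q$ on $J_{\pm m}$ for $m\ge2$.
As $|K(x)|\le\min\{1,|N\sin\pi x|^{-r}\}$, we get
\[
 \varepsilon:=\sum_{m\ne0}\sup_{J_m}|K|
 \le\frac2{(\sqrt2Nq)^r}\bigg(1+\sum_{m\ge2}\frac2{(2m-1)^2}\bigg)
 \le3\Big(\frac r{\sqrt2a}\Big)^r.
\]
For fixed $j$, each box $J_{m_1}\times\dots\times J_{m_d}$ contains at most one of the points $t_\ell-t_j$ modulo $\Z^d$.
Therefore
\[
 \sum_{\ell=1}^M|G_{\ell j}|\le\sum_{m_1,\dots,m_d}\ \prod_{s=1}^d\sup_{J_{m_s}}|K|=(1+\varepsilon)^d\le\e^{d\varepsilon}.
\]
Since $G_{jj}=1$, the matrix $G$ is strictly diagonally dominant provided $d\varepsilon<\log2$.

By assumption, $d\varepsilon\le3\,\e^{(a-3)/2}\big(r/(\sqrt2a)\big)^r$.
This bound is convex in $a$, and at the endpoints $a=2r\pm1$ it equals
$3\,\e^{(-3\pm1)/2}(\e/\sqrt8)^r(1\pm\frac1{2r})^{-r}$.
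Both values decrease with $r$, and for $r=2$ they are $\frac{6\e}{25}$ and $\frac23$.
Hence $d\varepsilon\le\frac23<\log2$, as required.
\end{remark}

\subsection{Prony's method}\label{sec:prony}

It remains to exclude common zeros other than the parameters.
This is done with Gr\"obner bases in \cite{KuMoOh19}, and in \cite{KMPO} by applying a rank stabilization lemma to an enlarged set of points.
Lagrange polynomials, a standard tool in this context \cite{Sa17}, give equations for the parameters directly.
We regard this device as folklore in polynomial interpolation.

\begin{thm}\label{thm:ker}
If $\rank A_n=M$, then $V(\ker A_{n+1})=\{z_1,\dots,z_M\}$.
\end{thm}

\begin{proof}
Every $z_j$ lies in $V(\ker A_{n+1})$ by definition.
Since $A_n$ is surjective, there are $L_j\in\Pi_n$ with $L_j(z_\ell)=\delta_{j\ell}$.
The polynomials
\[
 1-\sum_{j=1}^ML_j(y)\qquad\text{and}\qquad(y_s-z_{j,s})L_j(y),\quad j=1,\dots,M,\ s=1,\dots,d,
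\]
belong to $\ker A_{n+1}$.
If they all vanish at $y\in\C^d$, the first one shows that $L_j(y)\ne0$ for some $j$, and the others then force $y=z_j$.
\end{proof}

\begin{corollary}\label{cor:prony}
Let $n\in\N$ and $\hat f_j\ne0$ for all $j$.
If $(n-1)q>c_d$ or $(n-1)q>3+2\log d$, then $V(\ker T_n)=\{z_1,\dots,z_M\}$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:rank}, the matrix $A_{n-1}$ has rank $M$, and hence so does $A_n$.
Thus $A_n^*D$ is injective, and \eqref{eq:T} gives $\ker T_n=\ker A_n$.
Now apply Theorem~\ref{thm:ker} with $n-1$ in place of $n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}

After mollification, the normalized squared Fourier coefficients of a separated Dirac ensemble form a probability distribution whose $p$-th moment in each coordinate does not depend on the ensemble.
The Ingham inequality of \cite{KMPO} follows from Markov's inequality for this distribution, and Lagrange polynomials turn it into a guarantee for Prony's method.
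All thresholds of \cite{KMPO} are retained, and the logarithmic one also follows from diagonal dominance alone.

\end{document}
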